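# Accelerated Randomized Coordinate Descent with a Diagonal Shift for Solving Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ have $n$ normalized columns, and let $\lambda>0$ be a lower bound for the nonzero eigenvalues of $A^TA$. The Nesterov accelerated randomized coordinate descent method (NARCD) reduces the expected least-squares error by a factor $\varepsilon$ in $O(n\lambda^{-1/2}\log(1/\varepsilon))$ column steps. We lower the factor $n$ by sampling only the difference between $A^TA$ and a multiple of the identity. After a randomized setup of $n\,\mathrm{polylog}\,n$ steps, which succeeds with probability at least $1-1/n$, our first method needs $O((n+n^{3/4}d^{1/4}\lambda^{-1/2})\log(1/\varepsilon))$ steps. Here $d=\max\{1,\sum_j(1-h_j)_+^2\}\le n$, and the $h_j$ are the eigenvalues of $A^TA$. At the price of logarithmic factors, a second method allows the spectrum to cluster at any level, with outliers on both sides. For the block version of the problem, the exponent $1/4$ is optimal among span methods with any selection rule.

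**Keywords:** coordinate descent; Nesterov acceleration; momentum; control variate; large linear system

**MSC:** 65F10; 65F20; 68W20

## 1. Introduction

We study the least-squares problem for the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2,$$
whose columns satisfy $\|A_i\|=1$. Let $x^*$ be a least-squares solution. The matrix $H=A^TA$ has eigenvalues $h_1,\dots,h_n\ge0$ with sum $n$. We are given $\lambda\in(0,\lambda_1]$, where $\lambda_1$ is the smallest nonzero eigenvalue.

A *step* reads one column of $A$. A product with $A$ or $A^T$ counts as $n$ steps.

Wang, Li, Bao and Zhang [1] applied Nesterov's scheme [3] to randomized coordinate descent [2]. With the norm used in its proof, their main theorem gives
$$E\|A(x_k-x^*)\|^2\le\frac{4\lambda\,\|A(x_0-x^*)\|^2_{(AA^T)^+}}{(\sigma_1^k-\sigma_2^k)^2},\qquad \sigma_{1,2}=1\pm\frac{\sqrt\lambda}{2n}.$$
Each constant-factor reduction of this bound takes about $n/\sqrt\lambda$ steps. For normalized columns and full rank, the single-coordinate bounds in [4–8] have the same order. Lower bounds show that this order is optimal in the worst case [9,10], so a better order must use more information about $A$.

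Two such refinements are known.

- **Averaged singular values.** Yue et al. [11] state a bound of order $\|A\|_*/\sqrt\lambda$, up to logarithms, for Gaussian search directions, where $\|A\|_*=\sum_j\sqrt{h_j}$. Dereziński and Sidford [12] use recursive preconditioning to obtain running times governed by still smaller averages. These results exploit large outlying singular values. They do not lower the exponent of $n$ when ill-conditioning comes from a few small ones.
- **Sums of nonconvex functions.** Variance reduction gives bounds with a factor $n^{3/4}$ [13,14], which is optimal for finite sums [15]. If columns of $H$ can be sampled, this technique leads to the quantity $n+n^{3/4}\|H-cI\|_F^{1/2}/\sqrt\lambda$. However, one column of $H$ costs $n$ steps here, and large eigenvalues can make this quantity worse than $n/\sqrt\lambda$.

Our bounds use two spectral parameters. The first is
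$$d=\max\Big\{1,\ \sum_j(1-h_j)_+^2\Big\}\le n .$$
The second, $\mu_*$, is the smallest $\mu\ge n^{-2}$ such that
$$\min_{0\le c\le1}\ \sum_j\frac{(h_j-c)^2}{(h_j+\mu)^{3/2}}\le n\sqrt\mu. \tag{1}$$
We will see that
$$n\sqrt{\mu_*}\le\min\{\|A\|_*,\ \sqrt2\,n^{3/4}d^{1/4}\}\le n. \tag{2}$$
The steps needed for a constant-factor reduction of the expected error compare as follows.

| Method | Steps | Arithmetic per step |
|---|---|---|
| NARCD [1] | $O(n/\sqrt\lambda)$ | $O(m)$ |
| Section 2 | $O(n+n^{3/4}d^{1/4}/\sqrt\lambda)$ | $O(m)$ |
| Section 3 | $O((n+n\sqrt{\mu_*/\lambda})\log^6n)$ | $O(m\log n)$ |

A setup of $O(n\log^8n)$ steps finds all parameters other than $\lambda$ with probability at least $1-1/n$. Section 4 gives matrices for which the last bound is smaller, by a power of $n$, than $n/\sqrt\lambda$, $\|A\|_*/\sqrt\lambda$ and the Frobenius-norm quantity above. When $\mu_*$ is of order one, we obtain no improvement.

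Both methods write $H=cI+K$, apply $cI$ exactly, and sample coordinates only of products with $K$. The sampling error is then measured in a norm weighted by $K^2$, so eigenvalues near $c$ contribute little.

Several ingredients come from earlier work. Control variates for coordinate gradients appear in [16], and Hessian-based control variates in [17]. Acceleration through regularized subproblems follows [18,19], and Lemma 2 adapts the analysis of [7,8]. Further sources are credited where they are used.

We write $\|x\|_Q^2=x^TQx$, and $e_i$ is the $i$th unit vector. For $\mu>0$ we put $M=H+\mu I$. Given positive probabilities $p_i$, the indices $i(j)$ are drawn independently from $p$, and
$$\Sigma_j=p_{i(j)}^{-1}e_{i(j)}e_{i(j)}^T,\qquad E\Sigma_j=I.$$
All implied constants are absolute, and arithmetic is exact.

Section 2 presents the first method and proves its convergence. Section 3 presents the momentum method and the setup. Section 4 contains examples and the lower bound, and Section 5 concludes.

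## 2. Nesterov's Accelerated Randomized Coordinate Descent with a Shift

Call a random matrix $B$ a *$\mu$-solver* if $EB$ is a polynomial in $H$ and
$$E\|Bg-M^{-1}g\|_M^2\le\tfrac14\|M^{-1}g\|_M^2\quad\text{for all }g. \tag{3}$$
Algorithm 1 accelerates any $\mu$-solver. Algorithm 2 builds one from coordinate steps. In this section,
$$K=H-I,\qquad \kappa=1+\mu,\qquad Q=K^2M^{-1}.$$

**Algorithm 1** (Outer iteration)

Input: $A,b,x_0,\lambda,\mu$ and a $\mu$-solver. Set $v_0=x_0$ and $\tau=\sqrt{\lambda/(12(\lambda+\mu))}$. For $k=0,1,\dots$:

1. Set $y_k=(x_k+\tau v_k)/(1+\tau)$.
2. Set $\xi_k=B_kA^T(b-Ay_k)$, where $B_k$ is an independent copy of the solver.
3. Set $x_{k+1}=y_k+\xi_k$ and $v_{k+1}=(1-\tau)v_k+\tau y_k+\xi_k/(6\tau)$.

**Algorithm 2** (Shifted coordinate descent)

Input: $g,\mu,p,T$. Set $u_0=0$, $\eta=1/(4T+2\kappa)$ and $N=\lceil6/(\eta\mu)\rceil$.

1. For $0\le j<N$, set $u_{j+1}=(1-\eta\kappa)u_j+\eta\,\Sigma_j(g-Ku_j)$.
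2. Return $(g-K\bar u)/\kappa$, where $\bar u=N^{-1}\sum_{j<N}u_j$.

**Remark 1.** We store $Au_j$ together with $u_j$. Since $(Ku_j)_i=\langle A_i,Au_j\rangle-(u_j)_i$, each update reads one column and costs $O(m)$ operations. Algorithm 2 takes $N+O(n)$ steps in total.

**Lemma 1.** *If $R\succeq0$ and $R_{ii}\le Tp_i$ for all $i$, then every fixed vector $r$ satisfies*
$$E\|(\Sigma_j-I)r\|_R^2+\|r\|_R^2\le T\|r\|^2 .$$
*In particular, $R\preceq TI$.*

**Proof.** The left side equals $E\|\Sigma_jr\|_R^2=\sum_iR_{ii}r_i^2/p_i$. □

**Lemma 2.** *With any $\mu$-solver, Algorithm 1 satisfies*
$$E\|A(x_k-x^*)\|^2\le2(1-\tau)^k\|A(x_0-x^*)\|^2. \tag{4}$$

**Proof.** Let $\bar B=EB$. Jensen's inequality and (3), applied to eigenvectors of $H$, give $\frac12M^{-1}\preceq\bar B\preceq\frac32M^{-1}$. Let $\Pi$ be the orthogonal projector onto the range of $H$. Put $|w|^2=w^T\Pi\bar B^{-1}w$ and $s=6\tau^2=\lambda/(2(\lambda+\mu))$. Then
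$$|w|^2\le2\|w\|_M^2,\qquad s|w|^2\le\|w\|_H^2. \tag{5}$$

Condition on the past, and write $x,y,v$ for $x_k-x^*$, $y_k-x^*$, $v_k-x^*$. Then $\xi_k=B_kg$ with $g=-Hy$. Put $\gamma=g^TM^{-1}g$. Since $H\preceq M$, (3) gives
$$E\|y+\xi_k\|_H^2\le\|y\|_H^2+E\|\xi_k-M^{-1}g\|_M^2-\gamma\le\|y\|_H^2-\tfrac34\gamma. \tag{6}$$

By (3) and (5), $E|\xi_k|^2\le2(3/2)^2\gamma$. Let $w=(1-\tau)v+\tau y$. Step 1 of Algorithm 1 gives $\tau w=y-(1-\tau)x$. Using convexity and (5), we obtain
$$\begin{aligned}
sE\Big|w+\frac{\xi_k}{6\tau}\Big|^2&\le s|w|^2-2\tau w^THy+\tfrac34\gamma\\
&\le(1-\tau)s|v|^2+(\tau-2)\|y\|_H^2+2(1-\tau)x^THy+\tfrac34\gamma .
\end{aligned}$$
Add (6) and use $2x^THy-\|y\|_H^2\le\|x\|_H^2$. The quantity $\|x\|_H^2+s|v|^2$ therefore contracts in expectation by $1-\tau$. By (5), its initial value is at most $2\|x_0-x^*\|_H^2$. □

**Lemma 3.** *If*
$$Q_{ii}\le Tp_i\quad\text{for all }i, \tag{7}$$
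*then Algorithm 2 is a $\mu$-solver.*

**Proof.** Since $M=\kappa I+K$, we have $Q=M-2\kappa I+\kappa^2M^{-1}$. Lemma 1 gives $\|M\|\le T+2\kappa$. Hence $R=I-\eta M$ satisfies $0\preceq R\prec I$.

Put $u^*=M^{-1}g$, $\Delta_j=u_j-u^*$, $r_j=g-Ku_j$ and $\zeta_j=(\Sigma_j-I)r_j$. The $\zeta_j$ are martingale differences, and
$$r_j=\kappa u^*-K\Delta_j,\qquad \Delta_j=-R^ju^*+\eta\sum_{l<j}R^{j-1-l}\zeta_l. \tag{8}$$
The output $\xi$ is linear in $g$. By (8), its mean is a polynomial in $H$ applied to $g$.

Let $U=\|u^*\|_M^2$ and $\theta=\eta\mu N\ge6$. As $|h-1|\le(\kappa/\mu)(h+\mu)$ for $h\ge0$,
$$\|u^*\|^2\le U/\mu,\qquad\|u^*\|_Q^2\le\kappa^2U/\mu^2. \tag{9}$$

We first bound $S=\sum_{j<N}E\|r_j\|^2$. From (8), Lemma 1 and $\sum_{j\ge0}R^{2j}\preceq(\eta M)^{-1}$,
$$\sum_{j<N}E\|K\Delta_j\|^2\le\eta^{-1}\|u^*\|_Q^2+\eta TS .$$
Thus $S\le2N\kappa^2\|u^*\|^2+2\eta^{-1}\|u^*\|_Q^2+2\eta TS$. Since $\eta T\le1/4$, (9) yields
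$$S\le\frac{4N\kappa^2}{\mu}\Big(1+\frac1\theta\Big)U. \tag{10}$$

Now let $\bar\Delta=\bar u-u^*$. Then $\xi-u^*=-K\bar\Delta/\kappa$, so $\|\xi-u^*\|_M^2=\kappa^{-2}\|M\bar\Delta\|_Q^2$. Summing (8) gives
$$M\bar\Delta=-\frac1{\eta N}(I-R^N)u^*+\frac1N\sum_{l<N}(I-R^{N-1-l})\zeta_l .$$
The matrices $I-R^j$ are contractions that commute with $Q$. By Lemma 1, (9) and (10),
$$E\|\xi-u^*\|_M^2\le\frac{\|u^*\|_Q^2}{\kappa^2\eta^2N^2}+\frac{TS}{\kappa^2N^2}\le\Big(\frac1\theta+\frac2{\theta^2}\Big)U\le\frac U4 .\qquad\square$$

**Lemma 4.** *If $\mu\ge2\sqrt{d/n}$, then $\operatorname{tr}Q\le n\mu$. Moreover, (2) holds.*

**Proof.** The eigenvalues below one contribute at most $d/\mu$ to $\operatorname{tr}Q$. Because $\sum_jh_j=n$, the others contribute at most
$$\sum_j(h_j-1)_+=\sum_j(1-h_j)_+\le\sqrt{nd}.$$
The total is at most $\frac32\sqrt{nd}\le n\mu$.

For $c=1$, the sum in (1) is at most $\operatorname{tr}Q/\sqrt\mu$, so $\mu_*\le2\sqrt{d/n}$. For $c=0$, it is at most $\|A\|_*$, which lies in $[\sqrt n,n]$. Hence $\mu_*\le(\|A\|_*/n)^2$. □

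**Theorem 1.** *Let $\mu=2\sqrt{d/n}$, $T=2n\mu$, and let $p_i$ be proportional to $Q_{ii}+\mu$. Then each iteration of Algorithm 1, with Algorithm 2 as the solver, takes $O(n)$ steps, and (4) holds. For $0<\varepsilon\le1/2$, the method reaches*
$$E\|A(x_k-x^*)\|^2\le\varepsilon\|A(x_0-x^*)\|^2 \tag{11}$$
*within*
$$O\Big(\Big(n+\frac{n^{3/4}d^{1/4}}{\sqrt\lambda}\Big)\log\frac1\varepsilon\Big)\ \text{steps}. \tag{12}$$

**Proof.** Lemma 4 gives $\sum_i(Q_{ii}+\mu)\le T$, so (7) holds and Lemmas 2 and 3 apply. Since $\mu\ge1/n$, we have $N=O(n)$. Finally, $1/\tau=O(1+(d/n)^{1/4}\lambda^{-1/2})$. □

**Remark 2.** The proof works for any $\mu\in[1/n,8\sqrt{d/n}]$ and any $p$ satisfying (7) with $T=O(n\mu)$. Lemma 7 computes such parameters.

## 3. Shifted Randomized Coordinate Descent with Momentum

A few large eigenvalues may carry much of the trace and push the rest of the spectrum to a level $c<1$. We now take
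$$K=H-cI,\qquad 0\le c\le1,\qquad W=K^2+\mu^2I,$$
and reduce the cost of the large eigenvalues with several momentum vectors. This form of momentum is due to Lucas et al. [20]. Analyzing noise through a transfer function that stays in a sector follows Yarotsky and Velikanov [21] and Yarotsky [22].

**Algorithm 3** (Shifted coordinate descent with momentum)

Input: $g,c,\mu,p,T$. Let $L$ be the least positive integer with $2^{L-1}\ge2^{13}L^{5/2}T/\sqrt\mu$. Set
$$a=(2^{13}L^{5/2}T)^{-2},\qquad N=\lceil2^{12}L^2/\sqrt{a\mu}\,\rceil,\qquad\beta_l=1-2^{-l}\quad(0\le l<L).$$
Start from $u_0=0$ and $w_0^l=0$. For $0\le j<N$:

1. Set $s_j=g-(c+\mu)u_j-\Sigma_jKu_j$.
2. Set $w_{j+1}^l=\beta_lw_j^l+s_j$ for each $l$.
3. Set $u_{j+1}=u_j+a\sum_lw_{j+1}^l$.

Return $\bar u=N^{-1}\sum_{j<N}u_j$.

**Remark 3.** We compute $Ag$ once and store $Au_j$ and all $Aw_j^l$. Each update then reads one column and costs $O(Lm)$ operations.

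**Lemma 5.** *Let $4^{1-L}\le x\le1/(4L)$, and define*
$$\Psi(z)=\sum_{l<L}\frac1{1-\beta_lz},\qquad P(z)=1-z+xz\Psi(z).$$
*The Taylor coefficients $\phi_j$ of $1/P$ and $\psi_j$ of $xz\Psi/P$ satisfy*
$$\sum_j\phi_j^2\le256L^2x^{-1/2},\qquad\sum_j\psi_j^2\le256L^{5/2}x^{1/2}.$$

**Proof.** Write $P=(1-z)(1+xF)$, where $F=\sum_lF_l$ and $F_l=z/((1-z)(1-\beta_lz))$. We have
$$\operatorname{Im}(1/F_l)=(\beta_l-|z|^{-2})\operatorname{Im}z. \tag{13}$$
Hence $F(z)$ is not real when $z$ is a nonreal point of the closed unit disk. Also $P>0$ on $[0,1]$, and $P\ge1-xL>0$ on $[-1,0]$. Thus $P$ has no zero in the closed disk, and Parseval's identity applies.

By symmetry it suffices to take $z=e^{\mathrm i\varphi}$ with $0<\varphi\le\pi$. Put $\sigma=|1-z|$ and $\rho=\max\{\sigma,2^{1-L}\}$. From $|1-\beta_lz|^2=4^{-l}+\beta_l\sigma^2$ we get $|1-\beta_lz|\ge\rho/2$. Therefore
$$|F|\le\frac{2L}{\sigma\rho}\le\frac{2L}{\sigma^2}.$$
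We claim that
$$|P|\ge\frac{\max\{\sigma,\sqrt x\}}{16L},\qquad\Big|\frac{xF}{1+xF}\Big|\le16L\min\Big\{1,\frac{2Lx}{\sigma^2}\Big\}. \tag{14}$$

If $\sigma\ge1$, then $x|F|\le1/2$, and (14) follows at once.

If $\sigma<1$, then $\sin\varphi\ge\sigma/2$, and some $l<L$ has $\rho\le2^{-l}\le2\rho$. By (13), every term of $F$ has positive imaginary part, so
$$\operatorname{Im}F\ge\frac{2^{-l}\sin\varphi}{\sigma^2|1-\beta_lz|^2}\ge\frac1{8\sigma\rho}\ge\frac{|F|}{16L}.$$
The distance from $-1$ to the line $\mathbb RF$ is $\operatorname{Im}F/|F|$. Consequently,
$$|1+xF|\ge\max\{1/(16L),\ x\operatorname{Im}F\}.$$
This proves (14), because $\sigma\le\sqrt x$ implies $\rho\le\sqrt x$.

Finally, $xz\Psi/P=xF/(1+xF)$ and $\sigma\ge2\varphi/\pi$. The two sums are therefore at most $256L^2$ times
$$\frac12\int_0^\infty\frac{dt}{\max\{t^2,x\}}=x^{-1/2}\quad\text{and}\quad\frac12\int_0^\infty\min\Big\{1,\frac{2Lx}{t^2}\Big\}^2dt\le\sqrt{Lx},$$
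respectively. □

**Lemma 6.** *Let $n^{-2}\le\mu\le16n$ and $n\sqrt\mu\le T=O(n\sqrt\mu)$. Suppose that*
$$(WM^{-3/2})_{ii}\le Tp_i\quad\text{for all }i. \tag{15}$$
*Then $O(\log n)$ calls to Algorithm 3 give a $\mu$-solver that takes $O(n\log^6n)$ steps. At the same order of cost, the mean squared relative error in the Euclidean norm can be made smaller than any fixed power of $1/n$.*

**Proof.** Let $h=\|M\|$. If $h\ge2(c+\mu)$, Lemma 1 gives $T\ge(h/2)^2h^{-3/2}$. Otherwise $h\le2(1+\mu)\le4T^2$. In both cases $\|M\|\le16T^2$. By the choice of $L$ and $a$, Lemma 5 applies with $x=ah$ for every eigenvalue $h$ of $M$.

Put $u^*=M^{-1}g$, $\Delta_j=u_j-u^*$ and $\zeta_j=(I-\Sigma_j)Ku_j$. Then $s_j=-M\Delta_j+\zeta_j$. In an eigenspace of $M$ with eigenvalue $h$, the formal generating functions satisfy $(1-z)\hat u=az\Psi\hat s$. It follows that
$$\hat\Delta=-\frac{u^*}{P}+\frac1h\,\frac{xz\Psi}{P}\,\hat\zeta .$$

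Let $S=\sum_{j<N}E\|\Delta_j\|_W^2$ and $U=\|u^*\|_W^2$. Since the $\zeta_j$ are martingale differences, Lemma 5 gives
$$S\le\frac{256L^2}{\sqrt{a\mu}}\,U+256L^{5/2}\sqrt a\sum_{j<N}E\|\zeta_j\|^2_{WM^{-3/2}} .$$
By Lemma 1, the last sum is at most $T\sum_{j<N}E\|Ku_j\|^2\le2T(NU+S)$. Thus $S\le NU/16+(NU+S)/16$, and convexity yields
$$E\|\bar u-u^*\|_W^2\le S/N\le U/4 .$$

Now start from $u=0$ and repeatedly add to $u$ the output of an independent call with input $g-Mu$. Each call divides the mean squared $W$-error by at least four. The result is linear in $g$, and its mean is a polynomial in $H$ applied to $g$.

The eigenvalues of $W$ and $M$ lie between $n^{-4}$ and $O(n^2)$, so $O(\log n)$ calls give both accuracy statements. Since $L=O(\log n)$, each call takes $O(n\log^{9/2}n)$ steps. □

The setup estimates diagonal entries by random projection, as in [23], while decreasing a regularization parameter, as in [24].

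**Lemma 7.** *There is a procedure that takes $O(n\log^8n)$ steps and, with probability at least $1-1/n$, returns both of the following:*

*(a) $c\in[0,1]$, $\mu\in[n^{-2},2\mu_*]$, $p$ and $T$ satisfying the assumptions of Lemma 6;*

*(b) $\mu\in[1/n,8\sqrt{d/n}]$, $p$ and $T=O(n\mu)$ satisfying (7).*

**Proof.** Call the powers of two in $[n^{-2},16n)$ *levels*. For a level $\mu$, $c\in[0,1]$ and $\alpha\in\{1,3/2\}$, define
$$\omega_i^\alpha(c,\mu)=\mu^{2-\alpha}+\big[(H-cI)^2(H+\mu I)^{-\alpha}\big]_{ii}.$$

*Estimating the weights.* For $0\le h\le n$,
$$\sum_{\text{levels }t\ge\mu}\frac{t^{2-\alpha}}{(h+t)^2}=\Theta\big((h+\mu)^{-\alpha}\big). \tag{16}$$
Indeed, the first level $t\ge\max\{h,\mu\}$ gives the lower bound. The terms from this level on are at most $t^{-\alpha}$, and any earlier terms are at most $t^{2-\alpha}h^{-2}$. Summing both geometric series gives the upper bound.

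Let $\Gamma\in\mathbb R^{n\times s}$ have independent $N(0,1/s)$ entries. The map $v\mapsto v^T\Gamma$ preserves all squared norms on a fixed two-dimensional subspace within a factor two, except with probability $O(e^{-\Omega(s)})$ [25, Theorem 4.6.1]. For fixed $i$ and $t$, the vectors
$$(H-cI)(H+tI)^{-1}e_i=e_i-(c+t)(H+tI)^{-1}e_i$$
lie in one such subspace as $c$ varies. Choose $s=O(\log n)$ large enough. With probability at least $1-1/(2n)$, the norms are then preserved for all $i$, all levels $t$ and all $c$, and $\|\Gamma\|_F\le2n$. Assume this event.

Suppose that for all levels $t\ge\mu$ we know matrices $Z_t$ with
$$\|Z_t-(H+tI)^{-1}\Gamma\|_F\le n^{-3}. \tag{17}$$
Define
$$\tilde\omega_i^\alpha(c,\mu)=\mu^{2-\alpha}+\sum_{\text{levels }t\ge\mu}t^{2-\alpha}\big\|e_i^T(\Gamma-(c+t)Z_t)\big\|^2 .$$
The weighted squared errors caused by (17) sum to $O(n^{-3})=O(\mu^{2-\alpha})$. By (16), $\tilde\omega_i^\alpha$ and $\omega_i^\alpha$ agree within an absolute factor $C_0\ge1$.

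Say that $(c,\mu)$ *passes test $\alpha$* if $\sum_i\tilde\omega_i^\alpha\le2C_0n\mu^{2-\alpha}$. In that case, probabilities proportional to $\tilde\omega_i^\alpha$ satisfy
$$\omega_i^\alpha(c,\mu)\le2C_0^2n\mu^{2-\alpha}p_i. \tag{18}$$

*Part (a).* At the top level, $H+tI$ has condition number at most two. Richardson iteration therefore gives (17) with $O(\log n)$ products per column of $\Gamma$.

At the current level $\mu$, choose $c\in[0,1]$ to minimize the quadratic $\sum_i\tilde\omega_i^{3/2}(c,\mu)$, and apply test $3/2$. By (1), the test is passed whenever $\mu\ge\mu_*$, and in particular at the top level.

If it is passed, (18) implies (15). Since $\omega_i^{3/2}(c,\mu/2)\le3\omega_i^{3/2}(c,\mu)$, the same $c$ and $p$ satisfy (15) for $\mu/2$, with $T$ tripled. If $\mu/2$ is a level, we compute $Z_{\mu/2}$ by Lemma 6 with fresh random indices and continue.

Stop at the first failed test or at the lowest level, and return the last parameters that passed. They satisfy $\mu\le2\mu_*$. There are $O(\log^2n)$ solves. By Lemma 6 and Markov's inequality, we can make (17) hold for all of them except with probability $1/(2n)$.

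*Part (b).* Among the levels $\mu\ge1/n$ that were reached, return the smallest for which $(1,\mu)$ passes test $1$. By Lemma 4, the level in $[4\sqrt{d/n},8\sqrt{d/n})$ is at least $2\mu_*$, so it was reached. The same lemma shows that it passes. Inequality (18) gives (7). □

**Theorem 2.** *Let $A$ have normalized columns and any rank. Let $\lambda\in(0,\lambda_1]$ and $0<\varepsilon\le1/2$. The setup of Lemma 7 depends only on $A$, takes $O(n\log^8n)$ steps, and succeeds with probability at least $1-1/n$. Conditional on its success, the following hold for all $b$ and $x_0$.*

*(a) Algorithm 1 with the solver of Lemma 6 reaches (11) within*
$$O\Big(n\Big(1+\sqrt{\frac{\mu_*}\lambda}\Big)\log^6n\,\log\frac1\varepsilon\Big)\ \text{steps}.$$

*(b) Algorithm 1 with Algorithm 2 reaches (11) within the number of steps in (12).*

**Proof.** For (a), combine Lemmas 2, 6 and 7(a), noting that $1/\tau=O(1+\sqrt{\mu_*/\lambda})$. For (b), combine Lemma 7(b) with Remark 2. □

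## 4. Examples and a Lower Bound

### 4.1. A Cluster with Outliers on Both Sides

**Corollary 1.** *Let $0<c\le1$ and $0\le\vartheta\le1/2$. Suppose that $H$ has at most $r$ eigenvalues below $(1-\vartheta)c$ and at most $\ell$ above $(1+\vartheta)c$. Then*
$$n\sqrt{\mu_*}=O\Big(1+\sqrt c\,\big(n^{3/4}r^{1/4}+n\vartheta^2\big)+\sqrt{\ell n}\Big).$$

**Proof.** The small, clustered and large eigenvalues contribute at most $rc^2\mu^{-3/2}$, $3n\vartheta^2\sqrt c$ and $\sqrt{\ell n}$, respectively, to the sum in (1). The last bound uses the Cauchy–Schwarz inequality. Choose $\mu\ge n^{-2}$ so that each contribution is at most $n\sqrt\mu/3$. □

For an example, let $n$ be large and $r=\ell=\lceil\sqrt n\rceil$. Choose the spectrum as follows:

- $r$ eigenvalues lie in $[n^{-1/4},1/4]$, and the smallest is $\lambda=n^{-1/4}$;
- $n-2r$ eigenvalues lie within relative distance $n^{-1/16}$ of $1/2$;
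- the remaining $r$ eigenvalues have order $\sqrt n$ and bring the sum to $n$.

By the Schur–Horn theorem, some $H$ with unit diagonal has this spectrum. Take $A=H^{1/2}$. Corollary 1 gives $n\sqrt{\mu_*}=O(n^{7/8})$. Ignoring logarithms, the bounds have the following orders.

| Bound | Order |
|---|---|
| $n/\sqrt\lambda$ | $n^{9/8}$ |
| Nuclear norm divided by $\sqrt\lambda$ | $n^{9/8}$ |
| Frobenius-norm quantity of Section 1, with the best shift | $n^{5/4}$ |
| Theorem 2(a) | $n$ |

These systems are thus solved with polylogarithmically many passes over $A$ per digit of accuracy. The averaged condition numbers of [12] are at least of order $n^{1/8}$ here, even after removing up to $n/2$ of the largest singular values.

### 4.2. Optimality of the Exponent for Block Methods

In this subsection $A_1,\dots,A_n$ are blocks, each with orthonormal columns. Let $\mathcal P(n,\delta,\lambda)$ be the class of such problems, of any finite dimension, in which $H\succeq\lambda I$ and every diagonal block of $(H-I)^2$ has norm at most $\delta$. The number $\delta$ plays the role of $d/n$.

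A *span method* starts at $x_0=0$. In each step it evaluates one partial gradient $A_i^T(Ay-b)$, padded with zeros. Each query point $y$, and the output, must lie in the span of the preceding partial gradients. Blocks and coefficients may be chosen by any rule, even with knowledge of $A$ and $b$.

Algorithms 1 and 2 together form a span method. Their proofs extend to blocks when $e_ie_i^T$ is replaced by the block projector and $R_{ii}\le Tp_i$ by $R_{ii}\preceq Tp_iI$. For $1/n\le\delta\le1$, take $\mu=\sqrt\delta$, $p_i=1/n$ and $T=n\mu$. Then (7) holds because $Q\preceq(H-I)^2/\mu$. On $\mathcal P(n,\delta,\lambda)$ the method therefore needs
$$O\big((n+n\delta^{1/4}/\sqrt\lambda)\log(1/\varepsilon)\big)\ \text{steps}. \tag{19}$$

The lower bound uses the support argument of [9,10], with a tree in place of a chain.

**Theorem 3.** *Let $n\ge9$, $8/(n-1)\le\delta\le1$, $0<\lambda\le1/2$ and $k\ge0$. Some problem in $\mathcal P(n,\delta,\lambda)$ with $x^*\ne0$ has the following property. The output $x_k$ of every span method after $k$ steps satisfies*
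$$\|A(x_k-x^*)\|^2\ge\frac\lambda4\exp\Big(-\frac{16\sqrt\lambda}{\delta^{1/4}}\Big(\frac kn+1\Big)\Big)\|Ax^*\|^2 .$$

**Proof.** *The operator.* Take the infinite rooted tree in which every node has $D=n-1$ children. Label the root $n$. Give the children of each node the $D$ labels different from its own. The coordinates are the non-root nodes, grouped into blocks by label. Write $w^-$ for the parent of $w$ and $|w|$ for its depth.

Put $\gamma=\sqrt{\delta/8}$ and $\nu=1/D+\gamma^2\le2\gamma^2$. Let $G$ have the columns $G_w=D^{-1/2}e_{w^-}+\gamma e_w$. Then $\|G\|\le1+\gamma$, and each block satisfies $G_i^TG_i=\nu I$. Define
$$H=I-s(G^TG-\nu I),\qquad s=\frac{1-\lambda}{(1+\gamma)^2-\nu}\in[\tfrac14,1].$$
Then $H_{ii}=I$ and $\lambda I\preceq H\preceq2I$. Moreover,
$$[(H-I)^2]_{ii}=s^2(G_i^TGG^TG_i-\nu^2I)\preceq4\nu I\preceq\delta I .$$

*The solution.* Define $\rho\in(0,1)$ by $(1-\rho)^2/\rho=\lambda/(s\gamma)$. Then
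$$\ln(1/\rho)\le(1-\rho)/\sqrt\rho\le4\sqrt\lambda\,\delta^{-1/4}. \tag{20}$$
The vector $x_w=(\rho/\sqrt D)^{|w|}$ is square summable. For $|w|\ge2$,
$$(G^TGx)_w=(\rho+\gamma)(\rho^{-1}+\gamma)x_w=\big((1+\gamma)^2+\lambda/s\big)x_w .$$
Hence $f=Hx$ is supported on depth one. We use the gradient $Hy-f$.

*The support.* Initially only the root is marked. A step on block $i$ marks every node with label $i$ whose parent is already marked. The operator $H$ couples only siblings and parent–child pairs. By induction, all iterates of a span method are supported on marked nodes.

Consider the unmarked nodes with label $l$ and a marked parent. Let $m_l$ be the fraction of $\|x\|^2$ carried by their subtrees. Then $\sum_lm_l$ is the unmarked fraction, and initially it equals one. With $q=\rho^2$, a step on block $i$ gives
$$m_i^+=0,\qquad m_l^+=m_l+qm_i/D\quad(l\ne i).$$

Put $\theta=q^{-2/n}>1$ and $\Phi(m)=\min_\pi\sum_{r=0}^{n-1}\theta^rm_{\pi(r)}$, where $\pi$ runs over all orderings of the labels. Since $m_i^+=0$, some minimizing order $\pi$ for $m^+$ puts $i$ last. Therefore
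$$\theta\,\Phi(m^+)=\sum_{r=1}^{n-1}\theta^rm_{\pi(r-1)}+m_i\,\frac qD\sum_{r=1}^{n-1}\theta^r\ge\Phi(m).$$
The last inequality holds because the arithmetic–geometric mean inequality bounds the coefficient of $m_i$ below by $q\theta^{n/2}=1$.

Since $\sum_lm_l\le\Phi(m)\le\theta^n\sum_lm_l$, every sequence of $k$ steps leaves
$$\|x_k-x\|^2\ge\theta^{-k-n}\|x\|^2=\rho^{4(k/n+1)}\|x\|^2. \tag{21}$$

*Truncation.* Let $H_J$ be the principal submatrix of $H$ on depths at most $J$, where $J\ge2$. Set $A=H_J^{1/2}$ and $b=A^{-1}f$. The operator inequalities and the support property pass to $H_J$, so this problem lies in $\mathcal P(n,\delta,\lambda)$.

Its solution $x^*$ is the $H$-orthogonal projection of $x$ onto these coordinates, and it tends to $x$ as $J\to\infty$. For large $J$, (21) therefore gives $\|x_k-x^*\|^2\ge\frac12\rho^{4(k/n+1)}\|x^*\|^2$ for every span method. Now use (20) and $\lambda I\preceq H_J\preceq2I$. □

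**Remark 4.** In the range of Theorem 3, reaching (11) requires at least
$$\frac{n\delta^{1/4}}{16\sqrt\lambda}\ln\frac{\lambda}{4\varepsilon}-n$$
steps. For $\lambda\le\sqrt\delta$ and sufficiently small $\varepsilon$, this matches (19) up to an absolute constant. The construction uses large blocks, and we do not claim the same lower bound for single columns.

## 5. Conclusions

For matrices with normalized columns, the factor $n/\sqrt\lambda$ in the complexity of NARCD can be replaced by $n+n^{3/4}d^{1/4}/\sqrt\lambda$. Up to logarithms, it can be replaced by $n+n\sqrt{\mu_*/\lambda}$. Both results hold after a randomized setup that needs no spectral information. The gain is polynomial for suitably clustered, ill-conditioned spectra, and the exponent $1/4$ is optimal for block span methods.

The results are theoretical. The constants in Section 3 are large, and no numerical experiments were performed. It remains open whether $\mu_*$ describes the optimal complexity for every prescribed spectrum.
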